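\RequirePackage{fix-cm}
\documentclass[smallextended,natbib]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\def\x{\boldsymbol{x}}
\def\y{\boldsymbol{y}}
\def\z{\boldsymbol{z}}
\def\a{\boldsymbol{a}}
\def\q{\boldsymbol{q}}
\def\p{\boldsymbol{p}}
\def\cc{\boldsymbol{c}}
\def\R{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Counting Peaks: An Afriat Theorem for Satiated Preferences on Hyperplane Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Counting Peaks}
\institute{}
\maketitle

\begin{abstract}
Afriat's theorem rests on local nonsatiation, which fails for an agent with an ideal point. We prove a counterpart that allows finitely many satiation points. A finite set of choices from hyperplane budgets is rationalizable by a continuous utility with at most $k$ local maximizers if and only if it satisfies a combinatorial separation condition. The utility can then be taken to be a maximum of at most $k$ concave functions with unique maximizers. Testing the condition takes polynomial time for $k\le2$ and is NP-complete for each fixed $k\ge3$. It takes polynomial time for every fixed $k$ if the dimension is fixed or if the data reveal no indifference between distinct choices. Finding the least $k$ is NP-hard even in dimension two and without such indifference. For $k=1$, the closure of the set of compatible ideal points is a union of at most one polytope per observation. In dimension at least two, this set shrinks to the agent's ideal point as the budgets become dense.
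\keywords{Revealed preference \and Satiation \and Ideal point \and Afriat's theorem \and Computational complexity}
\end{abstract}

\noindent\textbf{JEL Classification:} D11; C63

\section{Introduction}
The theorem of \citet{afriat} draws a strong conclusion from a weak assumption. If finitely many choices from linear budgets maximize some locally nonsatiated utility, then they also maximize a concave increasing one. This happens exactly when they satisfy the generalized axiom of revealed preference (GARP), which can be checked in polynomial time \citep{varian}. An agent with an ideal point, however, is satiated. If she must choose on a budget hyperplane, as in the experiment of \citet{choi} or the priced surveys of \citet{seror}, the analyst does not even know on which side of the hyperplane her better options lie.

\citet{seror} observes that concavity and the existence of a maximizer place no restriction on such data, because a constant utility has both properties. He obtains a test by requiring a supergradient at each answer to point toward the ideal point in every coordinate. \citet{hehu} show that this \emph{peak-oriented} rationalizability can be decided in polynomial time, and that the associated Houtman--Maks index is NP-hard to compute. Peak orientation is a substantial extra assumption, which even a concave quadratic utility can violate. These papers therefore leave a more basic question open. What does the hypothesis of a single peak imply for the data when nothing is assumed about shape, and how many peaks does a given dataset require?

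We answer this question in Section~\ref{sec:char}. We call any local maximizer a \emph{peak}, so that a utility with $k$ peaks is locally nonsatiated at all but $k$ points. Theorem~\ref{thm:afriat} characterizes the finite datasets on hyperplane budgets that are rationalizable by a continuous utility with at most $k$ peaks. The condition mentions neither the peaks nor the orientations of the budgets. Whenever it holds, the utility can be chosen as a maximum of at most $k$ concave functions. In particular, concavity adds no testable restriction to the hypothesis of a single local maximizer.

Sections~\ref{sec:test} and~\ref{sec:hard} determine the complexity of the test for $n$ rounds and $m$ questions. One peak can be tested with $O(mn^2)$ arithmetic operations, two peaks can be tested in polynomial time, and the problem is NP-complete for each fixed $k\ge3$. Every fixed $k$ becomes tractable if $m$ is fixed or if the data reveal no indifference between distinct answers. When $k$ is part of the input, the problem is NP-complete even for $m=2$ and data without such indifference. Section~\ref{sec:ident} shows that, for $m\ge2$, dense budgets locate the ideal point of every continuous one-peaked utility. They also locate lower peaks that satisfy a smoothness and visibility condition.

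The closest work outside the survey setting takes convexity as the hypothesis to be tested. \citet{richterwong} study concave utility on finite sets, and \citet{kalandrakis} tests concavity and restricts ideal points using binary votes. \citet{quahtang} characterize convex completions of general preference data and test them by successive elimination. Our test for $k=1$ is an elimination procedure of the same kind. Quah and Tang also show that convexity adds nothing to GARP when budgets have convex complements, a property that hyperplanes lack. The general theorem of \citet{nok} works with a given dominance order, whereas none is given here. Our contribution is to derive concave structure from the number of local maximizers alone, and to do so for every $k$. The construction of the Afriat numbers in Lemma~\ref{lem:build} adapts the classical one \citep{varian,fostel}.

\textbf{Notation:} We write $[n]$ for $\{1,\dots,n\}$, $\langle\cdot,\cdot\rangle$ for the inner product, and $\inte$ for the interior. The chromatic number of a graph $G$ is $\chi(G)$; it is zero if $G$ has no vertices. In statements about running time, all data are rational.

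\section{Rationalization with Finitely Many Peaks}\label{sec:char}
We use the survey model of \citet{seror}. The answer space for $m$ questions is the box $X:=\prod_{h\in[m]}[0,M_h]$, where $M_h>0$. In round $i\in[n]$ the respondent selects an answer $\q^i$ from the budget
\[
B^i:=\{\x\in X\mid f_i(\x)=0\},\qquad f_i(\x):=\langle\a^i,\x-\q^i\rangle,
\]
where $\a^i\ne\boldsymbol0$ and $B^i$ meets $\inte X$. Individual coordinates of $\a^i$ may vanish. A function $u:X\to\R$ \emph{rationalizes} the dataset $D:=\{(\q^i,B^i)\}_{i\in[n]}$ if each $\q^i$ maximizes $u$ on $B^i$. The budget $B^i$ \emph{separates} $\x$ from $\x'$ if $f_i(\x)f_i(\x')<0$. Thus separation is always strict.

\begin{definition}
A point $\y\in X$ is a \emph{peak} of $u$ if $u(\x)\le u(\y)$ for all $\x\in X$ in some neighborhood of $\y$. The function $u$ is \emph{$k$-peaked} if it is continuous and has at most $k$ peaks. The \emph{peak number} $\kappa(D)$ is the least $k$ for which a $k$-peaked function rationalizes $D$.
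\end{definition}

A constant function has infinitely many peaks and is excluded. A one-peaked function need not be quasiconcave, nor coordinatewise single-peaked in the sense of \citet{bgs}.

\begin{theorem}\label{thm:afriat}
For every dataset $D$ and integer $k\ge1$, the following are equivalent.
\begin{enumerate}
\item[(a)] A $k$-peaked function rationalizes $D$.
\item[(b)] There are numbers $U_1,\dots,U_n$ and an assignment $\ell:[n]\to[k]$ of rounds to groups such that, for all $i,j,j'\in[n]$,
\begin{align}
&\q^j\in B^i\ \Longrightarrow\ U_j\le U_i, \tag{A1}\label{A1}\\
&\ell(j)=\ell(j')\text{ and }f_i(\q^j)f_i(\q^{j'})<0\ \Longrightarrow\ \min\{U_j,U_{j'}\}<U_i. \tag{A2}\label{A2}
\end{align}
\item[(c)] $D$ is rationalized by the pointwise maximum of at most $k$ continuous concave functions, each of which has a unique maximizer on $X$.
\end{enumerate}
Given $U$ and $\ell$ as in (b), piecewise linear functions as in (c) can be computed in polynomial time.
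\end{theorem}

Condition~\eqref{A2} says that a budget passing between two answers of one group must offer something strictly better than the worse of the two. The groups resemble the types of \citet{crawford}, but here a single utility explains all rounds, so every budget constrains every group.

A constant $U$ with singleton groups satisfies (b). Hence $\kappa(D)\le n$, and all the empirical content lies in the bound on the number of peaks. Three rounds can already refute one peak. Let the answers be the vertices of a triangle in the plane, and let each budget be the median through its answer. Each budget separates the other two answers, so with one group the round of least $U_i$ violates~\eqref{A2}.

The proof uses two lemmas. The first takes over the role of local nonsatiation.

\begin{lemma}\label{lem:climb}
Let $u$ be continuous, have finitely many peaks, and rationalize $D$. For each round $j$ there is a peak $\y(j)$ such that
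\[
u(\q^i)\le u(\q^j)\ \text{ and }\ f_i(\q^j)\ne0\quad\Longrightarrow\quad f_i(\q^j)f_i(\y(j))>0 .
\]
\end{lemma}

\begin{proof}
If $\q^j$ is a peak, take $\y(j)=\q^j$. Otherwise $\q^j$ lies in the closure of $O:=\{\x\in X\mid u(\x)>u(\q^j)\}$. Every connected component $W$ of $O$ is open in $X$. A maximizer of $u$ on the closure of $W$ belongs to $O$, hence to $W$, and is therefore a peak. So $O$ has finitely many components, and $\q^j$ lies in the closure of one of them. Call this component $W$, and let $\y(j)$ be a peak in it. If $u(\q^i)\le u(\q^j)$, then $W$ is disjoint from $B^i$. Since $W$ is connected, $f_i$ has a constant nonzero sign on $W$. By continuity, $f_i(\q^j)$ has that sign or is zero. \qed
\end{proof}

\begin{lemma}\label{lem:build}
Let $U$ satisfy~\eqref{A1} and let $\ell:[n]\to[k]$. Suppose that $\y^1,\dots,\y^k\in X$ lie on no budget and that
\begin{equation}\label{eq:side}
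U_i\le U_j\quad\Longrightarrow\quad f_i(\q^j)f_i(\y^{\ell(j)})\ge0 .
\end{equation}
Then there are concave piecewise linear functions $u_1,\dots,u_k$ such that $\y^g$ is the unique maximizer of $u_g$ and $\max_g u_g$ rationalizes $D$. For rational inputs they can be computed in polynomial time.
\end{lemma}

\begin{proof}
Let $\sigma_{ig}:=\sign f_i(\y^g)$ and $b_{ij}:=\sigma_{i\ell(j)}f_i(\q^j)$. By~\eqref{eq:side}, $b_{ij}\ge0$ when $U_i\le U_j$. By~\eqref{A1}, $b_{ij}>0$ when $U_i<U_j$. We construct integers $V_i\le-1$ and $\lambda_i\ge1$ with
\begin{equation}\label{eq:afriat}
V_j\le V_i+\lambda_ib_{ij},\qquad 0\le V_i+\lambda_i|f_i(\y^g)|\qquad\text{for }i,j\in[n],\ g\in[k].
\end{equation}
Process the level sets of $U$ from the highest to the lowest, and let $E$ be the current one. Give all rounds in $E$ the same value $V$, namely the largest integer $V\le-1$ with $V\le V_i+\lambda_ib_{ij}$ for all previously processed $i$ and all $j\in E$. Then, for $i\in E$, let $\lambda_i$ be the least positive integer satisfying~\eqref{eq:afriat} for all previously processed $j$ and all $g$. It exists because the coefficients of $\lambda_i$ in these inequalities are positive. For $i,j\in E$, the first inequality holds because $b_{ij}\ge0$. Each level multiplies the largest absolute value by at most a factor whose bit length is polynomial in the input, so all the numbers have polynomial size.

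With $\Delta:=\sum_hM_h$, define
\[
u_g(\x):=\min\Bigl\{-\tfrac1\Delta\|\x-\y^g\|_1,\ \min_{i\in[n]}\bigl[V_i+\lambda_i\sigma_{ig}f_i(\x)\bigr]\Bigr\}.
\]
By~\eqref{eq:afriat}, $u_g(\y^g)=0$, and $u_g$ is negative elsewhere. On $B^j$ every $u_g$ is at most $V_j$. On the other hand, $u_{\ell(j)}(\q^j)\ge V_j$ by~\eqref{eq:afriat} and $V_j\le-1$. Hence $\q^j$ maximizes $\max_gu_g$ on $B^j$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:afriat}]
(a)$\Rightarrow$(b). Let $U_i:=u(\q^i)$, and group the rounds by the peak $\y(j)$ of Lemma~\ref{lem:climb}. Condition~\eqref{A1} is immediate. Suppose that $\y(j)=\y(j')$ and $U_i\le\min\{U_j,U_{j'}\}$. If $f_i(\q^j)$ and $f_i(\q^{j'})$ are both nonzero, they both have the sign of $f_i(\y(j))$. This proves~\eqref{A2}.

(b)$\Rightarrow$(c). Discard empty groups. For a group $g$, let $J$ be the set of its members with the largest value of $U$, and let $\cc$ be the average of their answers. We claim that
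\begin{equation}\label{eq:centroid}
\ell(j)=g,\quad U_i\le U_j,\quad f_i(\q^j)\ne0\quad\Longrightarrow\quad f_i(\q^j)f_i(\cc)>0 .
\end{equation}
By~\eqref{A2}, $f_i(\q^j)f_i(\q^{j'})\ge0$ for every $j'\in J$. If $j\in J$, the inequality is strict for $j'=j$. If $j\notin J$, then $U_{j'}>U_i$, and it is strict for all $j'\in J$ by~\eqref{A1}. Averaging proves the claim.

Choose $\z\in X$ on no budget. Such a point is found by trying $mn+1$ values of $t\in[0,1]$ in $(M_1t,M_2t^2,\dots,M_mt^m)$, because each budget contains at most $m$ points of this curve. Let $\y^g:=(1-\varepsilon)\cc+\varepsilon\z$, where $\varepsilon>0$ is small enough to preserve the sign of every nonzero $f_i(\cc)$. An $\varepsilon$ of polynomial bit length suffices. Then $\y^g$ lies on no budget, and~\eqref{eq:centroid} gives~\eqref{eq:side}. Lemma~\ref{lem:build} yields (c) and the claim about running time.

(c)$\Rightarrow$(a). Let $\y$ be a peak of $u=\max_gu_g$, and choose $g$ with $u(\y)=u_g(\y)$. Since $u_g\le u$, the point $\y$ is a local maximizer of $u_g$. By concavity it is the unique maximizer of $u_g$. Thus $u$ has at most $k$ peaks. \qed
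\end{proof}

\section{Polynomial-Time Rationalizability Tests}\label{sec:test}
Condition (b) ranges over exponentially many rankings and groupings. We first eliminate the grouping, and then show that the search for a ranking needs to branch at most $k$ times.

Form a directed graph on $[n]$ with an arc $i\to j$ whenever $\q^j\in B^i$. We call its strongly connected components \emph{blocks}. Any $U$ satisfying~\eqref{A1} is constant on blocks. We say that $D$ \emph{reveals no indifference} if the rounds of each block share one answer. This holds if no answer lies on the budget of another round. It also holds if, under some utility function, every answer is the unique maximizer on its budget.

A set $S\subseteq[n]$ is \emph{initial} if no arc enters it from outside. A block $K$ disjoint from an initial set $S$ is \emph{available at $S$} if $S\cup K$ is initial. An ordering $K_1,\dots,K_r$ of the blocks, read from best to worst, is \emph{admissible} if each $K_t$ is available at $S_t:=K_1\cup\dots\cup K_{t-1}$.

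Two rounds \emph{conflict at $S$} if some $B^i$ with $i\notin S$ separates their answers. A round outside $S$ is \emph{cut off at $S$} if it conflicts at $S$ with every round in $S$. In particular, every round is cut off at $\varnothing$. Let $G(K,S)$ be the graph whose vertices are the rounds of $K$ that are cut off at $S$, with an edge between any two that conflict at $S$. The \emph{cost} of an admissible ordering is $\sum_t\chi(G(K_t,S_t))$.

\begin{lemma}\label{lem:formula}
The peak number $\kappa(D)$ is the least cost of an admissible ordering.
\end{lemma}

\begin{proof}
Let $U$ and $\ell$ satisfy~\eqref{A1} and~\eqref{A2} with $k$ groups. List the blocks by nonincreasing $U$, breaking ties so that no arc points to an earlier block. This ordering is admissible. If $i\notin S_t$ and $j,j'\in S_t\cup K_t$, then $U_i\le\min\{U_j,U_{j'}\}$. By~\eqref{A2}, no two rounds of $S_t\cup K_t$ in the same group conflict at $S_t$. Hence $\ell$ is a proper coloring of $G(K_t,S_t)$, and it uses only groups that have no member in $S_t$. Each group is used in this way for at most one $t$, so the cost is at most $k$.

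Conversely, take an admissible ordering and set $U_i:=-t$ for $i\in K_t$. Then~\eqref{A1} holds. We assign groups block by block. A round of $K_t$ that is not cut off at $S_t$ joins the group of some round of $S_t$ with which it does not conflict. The other rounds of $K_t$ form new groups, one for each color in an optimal coloring of $G(K_t,S_t)$. The total number of groups is the cost.

We show by induction on $t$ that no $B^i$ with $i\notin S_t$ separates the answers of two rounds of $S_t\cup K_t$ in the same group. For a new group this holds because the coloring is proper. Now consider an old group. Since $S_t$ is initial, none of its members in $S_t$ has its answer on $B^i$. By induction, these answers all lie strictly on one side of $B^i$. The answer of each joining round is not separated from one of them, so it lies weakly on the same side. This completes the induction. Taking $i\in K_t$ gives~\eqref{A2}, and Theorem~\ref{thm:afriat} applies. \qed
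\end{proof}

For an initial set $S$, let $\rho(S)$ be the least total cost of listing the remaining blocks admissibly after $S$. Thus $\rho(\varnothing)=\kappa(D)$.

\begin{lemma}\label{lem:greedy}
If $K$ is available at $S$ and $G(K,S)$ has no vertices, then $\rho(S)=\rho(S\cup K)$.
\end{lemma}

\begin{proof}
Listing $K$ next is free, so $\rho(S)\le\rho(S\cup K)$. For the reverse inequality, take an optimal list after $S$ and move $K$ to its front. The list remains admissible because a union of initial sets is initial. For each other block $K'$, the set $T$ of preceding rounds is replaced by a superset $T'$. A conflict at $T'$ is a conflict at $T$, and so a round cut off at $T'$ is cut off at $T$. Hence $G(K',T')$ is a subgraph of $G(K',T)$, and the cost does not increase. \qed
\end{proof}

\begin{algorithm}[!htb]
\caption{$\textsc{Test}(S,k)$, which decides whether $\rho(S)\le k$}\label{alg:test}
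\begin{algorithmic}[1]
\WHILE{some block $K$ is available at $S$ and $G(K,S)$ has no vertices}
\STATE $S\gets S\cup K$
\ENDWHILE
\IF{$S=[n]$}
\RETURN true
\ENDIF
\FOR{each block $K$ available at $S$ with $\chi(G(K,S))\le k$}
\IF{$\textsc{Test}\bigl(S\cup K,\ k-\chi(G(K,S))\bigr)$}
\RETURN true
\ENDIF
\ENDFOR
\RETURN false
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:poly}
Fix $k\ge1$. One can decide in polynomial time whether $\kappa(D)\le k$, and construct a $k$-peaked rationalization if one exists, in each of the following cases:
\begin{enumerate}
\item[(i)] $k\le2$;
\item[(ii)] $D$ reveals no indifference;
\item[(iii)] the number $m$ of questions is fixed.
\end{enumerate}
For $k=1$, the decision requires $O(mn^2)$ arithmetic operations.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:formula} and~\ref{lem:greedy}, the call $\textsc{Test}(\varnothing,k)$ of Algorithm~\ref{alg:test} decides whether $\kappa(D)\le k$. After the while loop, every available block has positive cost. The recursion therefore has depth at most $k$ and makes at most $1+n+\dots+n^k$ calls. Each call takes polynomial time, apart from deciding whether a graph $G(K,S)$ is $k$-colorable and, if so, coloring it optimally.

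In case (i), this is at most a test of bipartiteness. In case (ii), the graph has no edges. In case (iii), consider the open cells into which the hyperplanes $f_i=0$, $i\notin S$, divide $\R^m$. A nonempty set of vertices is independent if and only if its answers lie in the closure of one cell. Indeed, none of these hyperplanes separates two points of such a closure. Conversely, for an independent set, take the cell of a point that is near the average of the answers and on none of the hyperplanes. There are at most $(n+1)^m$ cells, and they can be listed by inserting the hyperplanes one at a time and solving linear programs. It then suffices to try all sets of at most $k$ cells.

An accepting run supplies an ordering and its colorings. The proof of Lemma~\ref{lem:formula} converts them into $U$ and $\ell$, and Theorem~\ref{thm:afriat} gives the utility.

For $k=1$ it is faster to work upward from the worst round. Let $T$ be a nonempty union of blocks. Call a block $K\subseteq T$ \emph{removable} if no arc leads from $K$ to $T\setminus K$ and no budget of $K$ separates two answers of $T$. Start from $T=[n]$ and delete removable blocks for as long as possible. If $T$ becomes empty, the deletion times satisfy~\eqref{A1} and~\eqref{A2} with one group. Conversely, suppose that some $U$ satisfies these conditions with one group. Among the blocks of $T$ with the least value of $U$, one has no arc to any of the others, and that block is removable. So the procedure empties $T$.

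Computing the signs of all $f_i(\q^j)$ takes $O(mn^2)$ operations, and the blocks take $O(n^2)$ more. For each $i$, maintain the number of remaining answers on each open side of $B^i$, and the number of arcs from $i$ to remaining rounds outside its block. Finding a removable block then takes $O(n)$ operations, as does updating the counters after one round is deleted. \qed
\end{proof}

We can also describe all the ideal points that the data allow. Let $P(D)$ be the set of $\y\in X$ such that $D$ is rationalized by a continuous function whose only peak is $\y$. Let $I(\y):=\{i\mid\y\notin B^i\}$ and $\sigma_i(\y):=\sign f_i(\y)$. We say that \emph{GARP holds toward $\y$} if there is no cycle of rounds in $I(\y)$ with $\sigma_i(\y)f_i(\q^j)\le0$ for every consecutive pair $(i,j)$ and at least one strict inequality. Finally, call a block \emph{leading} if it comes first in some admissible ordering of cost one.

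\begin{corollary}\label{cor:peakset}
A point $\y\in X$ belongs to $P(D)$ if and only if GARP holds toward $\y$ and $\q^i=\y$ for every $i\notin I(\y)$. The closure of $P(D)$ is the union, over the at most $n$ leading blocks $K$, of the polytopes
\[
P_K:=\bigl\{\x\in X\bigm| f_i(\x)f_i(\q^j)\ge0\text{ for all }i\in[n],\ j\in K\bigr\}.
\]
The leading blocks can be found in polynomial time.
\end{corollary}

\begin{proof}
Suppose that $\y$ is the only peak of a continuous rationalization $u$. It is then the unique global maximizer, so it is chosen from every budget that contains it. For $i\in I(\y)$, Lemma~\ref{lem:climb} shows that $\sigma_i(\y)f_i(\q^j)<0$ implies $u(\q^j)<u(\q^i)$. Also, $f_i(\q^j)=0$ implies $u(\q^j)\le u(\q^i)$. Hence GARP holds toward $\y$.

Conversely, GARP gives numbers $U_i$, $i\in I(\y)$, such that $\sigma_i(\y)f_i(\q^j)\le0$ implies $U_j\le U_i$, strictly so when the first inequality is strict. Lemma~\ref{lem:build} rationalizes the rounds in $I(\y)$ by a concave function with unique maximizer $\y$. This function also rationalizes the other rounds, whose answer is $\y$.

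For the second claim, let $\y\in P(D)$ with rationalization $u$. The proof of Lemma~\ref{lem:formula} gives a leading block $K$ whose answers have the highest observed utility. By Lemma~\ref{lem:climb}, $\y\in P_K$. Conversely, let $K$ be leading. The same proof gives $U$ that satisfies~\eqref{A1} and~\eqref{A2} with one group and has $K$ as its highest level set. By~\eqref{eq:centroid}, $P_K$ contains a neighborhood in $X$ of the average answer of $K$. So the points lying on no budget are dense in $P_K$.

Let $\y\in P_K$ be such a point. We check~\eqref{eq:side}. For $j\in K$ it holds by the definition of $P_K$. If $j\notin K$ and $U_i\le U_j$, pick $j'\in K$. Then $f_i(\q^{j'})$ is nonzero by~\eqref{A1}, has the sign of $f_i(\y)$, and satisfies $f_i(\q^j)f_i(\q^{j'})\ge0$ by~\eqref{A2}. Thus~\eqref{eq:side} holds, and $\y\in P(D)$ by Lemma~\ref{lem:build}.

Finally, $K$ is leading exactly when it is available at $\varnothing$, $G(K,\varnothing)$ has no edges, and $\textsc{Test}(K,0)$ returns true. \qed
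\end{proof}

Sharp bounds on any coordinate of the ideal point can therefore be computed by linear programming. The corollary also places the earlier tests. If all normals are positive, classical GARP says that $P(D)$ contains the corner $(M_1,\dots,M_m)$. If all coordinates of the normals are nonzero, let $C^i$ be the double cone of points $\x\in X$ for which the numbers $a^i_h(x_h-q^i_h)$ are all nonnegative or all nonpositive. The dataset is peak-oriented rationalizable exactly when GARP holds toward some point of $\bigcap_iC^i$ \citep[Theorem~1, restating a result of Seror]{hehu}. Since $C^i\cap B^i=\{\q^i\}$, this is equivalent to
\begin{equation}\label{eq:oriented}
P(D)\cap\textstyle\bigcap_{i\in[n]}C^i\ne\varnothing .
\end{equation}

\section{Hardness of the Peak Number}\label{sec:hard}
Unless P${}={}$NP, case (i) of Theorem~\ref{thm:poly} cannot be extended to three peaks, and cases (ii) and (iii) cannot be extended to unbounded $k$. Both reductions below use normals with nonzero coordinates, so they also apply under the assumptions of \citet{seror} and \citet{hehu}.

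\begin{theorem}\label{thm:hard}
Deciding whether $\kappa(D)\le k$ is NP-complete in each of the following cases:
\begin{enumerate}
\item[(i)] $k\ge3$ is fixed and $m$ is part of the input;
\item[(ii)] $k$ is part of the input, $m=2$, and no answer lies on the budget of another round.
\end{enumerate}
\end{theorem}

\begin{proof}
The problem is in NP because the numbers $U_i$ in Theorem~\ref{thm:afriat} can be taken in $[n]$. We reduce from two NP-complete problems \citep{garey}. The first is $k$-colorability, for any fixed $k\ge3$. The second asks whether a directed graph can be made acyclic by deleting a given number of vertices.

\paragraph{Case (i).}
Let $G$ be a graph on $[N]$. Let $X=[0,1]^{N+1}$, with unit vectors $e_0,\dots,e_N$. For each $v\in\{0,\dots,N\}$, create a vertex round with answer $e_v$ and budget $\sum_hx_h=1$. For each edge $\{v,w\}$ with $v<w$, create an edge round with answer $e_0$ and budget $x_v-x_w+2\sum_hx_h=2$. All normals are positive, and every budget contains the interior point $\frac1{N+1}\boldsymbol1$.

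Each vertex round has an arc to every round, and each edge round has an arc to vertex round $0$. So there is a single block $K$. The budget of $\{v,w\}$ separates $e_v$ from $e_w$ and contains all other answers. Hence $G(K,\varnothing)$ is $G$ together with some vertices of degree zero. Lemma~\ref{lem:formula} gives $\kappa(D)=\chi(G)$.

\paragraph{Case (ii): construction.}
Let $G$ be a directed graph on $[N]$ without loops, and let $\tau$ be the least number of vertices whose deletion makes it acyclic. We construct $D$ with $\kappa(D)=N+\tau$. Each vertex becomes a cluster of answers with an upper and a lower half. The cluster needs one peak if the budgets passing between its halves can be ranked high enough, and two otherwise.

Set $L:=2N+2$ and $R:=40L^2$, and define
\[
\cc_v:=R\,(v,v^2),\qquad \p_t:=(-2t,\ 4L^2-t^2),\qquad \varphi_s(\x):=x_2-sx_1 .
\]
For $|s|,|t|\le L$ we have
\begin{equation}\label{eq:phi}
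\varphi_s(\p_t)=4L^2+s^2-(s-t)^2\in[L^2,5L^2].
\end{equation}
Let $T_v:=\{v+w\mid(v,w)\text{ is an arc of }G\}\cup\{\pm(L-1),\pm L\}$. \emph{Cluster} $v$ has a round $(v,t,\eta)$ with answer $\cc_v+\eta\p_t$ for each $t\in T_v$ and $\eta\in\{-1,+1\}$. Its two \emph{halves} correspond to the two values of $\eta$. The budget of $(v,t,\eta)$ is a line through its answer, whose slope $s$ is chosen as follows.
\begin{itemize}
\item If $|t|\ge L-1$, the round is a \emph{guard}, and $s=t$.
\item If $t=v+w$ for an arc $(v,w)$, the line passes through $\cc_w$. Since $\varphi_t(\cc_w-\cc_v)=0$, we get $|s-t|\le5L^2/(R-2L)<1/4$.
\end{itemize}
In both cases $0<|s|\le L$. Let $X$ be a box with all answers in its interior, and translate so that its lower corner is the origin. The construction takes polynomial time.

In the original coordinates, the budget of $(v,t,\eta)$ is the zero set of $f(\x):=\eta\varphi_s(\x-\cc_v)-\varphi_s(\p_t)$. At the answer of another round $(z,t',\eta')$, this function equals
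\begin{equation}\label{eq:value}
\eta R(z-v)(z+v-s)+\eta\eta'\varphi_s(\p_{t'})-\varphi_s(\p_t).
\end{equation}
There are three possibilities.
\begin{itemize}
\item If $z=v$, the value is negative. For $\eta'\ne\eta$ this follows from the positivity in~\eqref{eq:phi}. For $\eta'=\eta$ it follows because $t$ is the unique integer nearest to $s$.
\item If $z\ne v$ and $z+v=t$, the budget comes from the arc $(v,z)$, and $f(\cc_z)=0$. The value is $\eta\eta'\varphi_s(\p_{t'})$, which has sign $\eta\eta'$.
\item Otherwise the first term of~\eqref{eq:value} has absolute value at least $30L^2$, and the rest at most $10L^2$. The value has the sign of $\eta(z-v)(z+v-t)$ throughout cluster $z$. For a guard, this is the sign of $-\eta(z-v)t$.
\end{itemize}
So no answer lies on the budget of another round, and the following facts hold.
\begin{enumerate}
\item[(F1)] No budget separates two answers in the same half of a cluster.
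\item[(F2)] Two answers in opposite halves of cluster $w$ are separated exactly by the budgets of the rounds $(v,v+w,\pm1)$, where $(v,w)$ is an arc of $G$.
\item[(F3)] For $z\ne v$, each half of cluster $v$ has two guards with the following property: the guard's budget separates every answer of cluster $z$ from every answer of cluster $v$ other than the guard's own.
\end{enumerate}
All blocks are singletons and all orderings are admissible. The cost of an ordering is the number of rounds that are cut off at the set of their predecessors.

\paragraph{Upper bound.}
Let $F$ be a set of $\tau$ vertices with $G-F$ acyclic. List the clusters of $F$ first, and then the other clusters in a topological order of $G-F$. By (F1), only the first round of a half can be cut off. For $w\notin F$, all the rounds named in (F2) precede cluster $w$, so only the first round of that cluster can be cut off. The cost is at most $2\tau+(N-\tau)=N+\tau$.

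\paragraph{Lower bound.}
Take any ordering, and let $j$ be the first round of a half. Of the two guards in (F3), at least one comes after $j$. Hence $j$ conflicts with all its predecessors from other clusters. In particular, the first round of every cluster is cut off.

Let $j_w$ be the first round of the half of cluster $w$ that starts later, and let $F$ be the set of $w$ for which $j_w$ is cut off. The cost is at least $N+|F|$. If $w\notin F$, then $j_w$ has a predecessor with which it does not conflict, and this predecessor must belong to the other half of cluster $w$. By (F2), for every arc $(v,w)$ both rounds $(v,v+w,\pm1)$ precede $j_w$. One of them is in the same half as $j_v$, so $j_v$ precedes $j_w$. Therefore $G-F$ is acyclic, and the cost is at least $N+\tau$.

By Lemma~\ref{lem:formula}, $\kappa(D)=N+\tau$. \qed
\end{proof}

\section{Identification of the Peaks}\label{sec:ident}
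Since we assume so little about shape, the peaks of a rationalization might seem unrelated to those of the respondent. We show that sufficiently varied budgets tie them together.

Consider an infinite sequence of rounds, and let $D_n$ consist of the first $n$. The budgets are \emph{dense} if their hyperplanes, described by unit normal and offset, are dense among the hyperplanes meeting $\inte X$. This holds almost surely for independent draws from a distribution with full support. Call a peak $\y$ of $u$ \emph{visible} if at least one of the following holds.
\begin{enumerate}
\item[(V1)] $\y$ is the unique global maximizer of $u$.
\item[(V2)] $\y\in\inte X$ is the unique maximizer of $u$ on $H_0\cap X$ for some hyperplane $H_0$, and $u$ is differentiable with nonzero gradient at all other points of a neighborhood of $\y$.
\end{enumerate}

\begin{theorem}\label{thm:ident}
Let $m\ge2$, let the budgets be dense, and let every answer maximize a continuous function $u$ on its budget. For every visible peak $\y$ of $u$ and every $\delta>0$, the following holds for all sufficiently large $n$: each continuous rationalization of $D_n$ with finitely many peaks has a peak within distance $\delta$ of $\y$.
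\end{theorem}

\begin{proof}
Let $Z:=\{\z\in X\mid\|\z-\y\|\ge\delta\}$, which we may assume is nonempty. We will find a nonempty compact set $C\subseteq X\setminus Z$ and an open family $\mathcal F$ of hyperplanes meeting $\inte X$ such that
\begin{enumerate}
\item[(1)] for $H\in\mathcal F$, all maximizers of $u$ on $H\cap X$ lie in $C$;
\item[(2)] every pair $(\x,\z)\in C\times Z$ is separated by some member of $\mathcal F$.
\end{enumerate}
This suffices. Separation is an open condition, so by density each pair in $C\times Z$ is separated by an observed budget from $\mathcal F$. By compactness, a finite set $S$ of such rounds serves for all pairs. Let $n\ge\max S$, and let $u'$ be a continuous rationalization of $D_n$ with finitely many peaks. Choose $j\in S$ to maximize $u'(\q^j)$. By Lemma~\ref{lem:climb}, $u'$ has a peak that no budget of $S$ separates from $\q^j$. Since $\q^j\in C$ by (1), that peak is not in $Z$.

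Under (V1), choose $\theta$ with $\max_Zu<\theta<u(\y)$. Let $C:=\{\x\in X\mid u(\x)\ge\theta\}$, and let $\mathcal F$ consist of the hyperplanes meeting the nonempty open set $W:=\{\x\in\inte X\mid u(\x)>\theta\}$. Property (1) is clear. For (2), use $m\ge2$ to pick a point of $W$ off the line through $\x$ and $\z$. Some hyperplane contains this point and the midpoint of $\x$ and $\z$ without containing the line. It separates $\x$ from $\z$.

Under (V2), choose a closed ball $E\subseteq\inte X$ centered at $\y$, of radius less than $\delta$, inside an open set on which $u\le u(\y)$ and the gradient condition holds. Then $u<u(\y)$ on $E\setminus\{\y\}$, since another maximizer would have zero gradient. By compactness there are $\theta_0<u(\y)$ and $\gamma>0$ such that $u<\theta_0$ at every point of $X\setminus\inte E$ within distance $\gamma$ of $H_0$.

The set $C:=\{\x\in E\mid u(\x)\ge\theta\}$ shrinks to $\{\y\}$ as $\theta\uparrow u(\y)$. We can therefore fix $\theta\in(\theta_0,u(\y))$, and an open neighborhood $A$ of a unit normal of $H_0$ in the sphere, with two properties. First, $C\subseteq\inte E$. Second, if a hyperplane $H$ has a normal in $A$ and meets $C$, then $H\cap X$ lies within distance $\gamma$ of $H_0$. Let $\mathcal F$ consist of the hyperplanes that have a normal in $A$ and meet $W:=\{\x\in\inte E\mid u(\x)>\theta\}$. A maximizer on such a hyperplane has value above $\theta$, so it lies in $\inte E$ and hence in $C$. This proves (1).

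For (2), choose $\a\in A$ that is not orthogonal to $\z-\x$ and, if $\x\ne\y$, is not parallel to $\nabla u(\x)$. This is possible because $m\ge2$. The hyperplane through $\x$ with normal $\a$ meets $W$: either $\x=\y\in W$, or $u$ has a positive derivative at $\x$ in some direction along the hyperplane. Shifting it slightly toward $\z$ gives a member of $\mathcal F$ that separates $\x$ from $\z$. \qed
\end{proof}

\begin{corollary}\label{cor:ident}
Under the assumptions of Theorem~\ref{thm:ident}, suppose that $u$ has exactly $k$ peaks and that all of them are visible. Then $\kappa(D_n)=k$ for all large $n$, and the peaks of any $k$-peaked rationalizations of $D_n$ converge to those of $u$. For $k=1$ visibility is automatic, so $P(D_n)$ shrinks to the ideal point.
\end{corollary}

\begin{proof}
Since $u$ rationalizes $D_n$, we have $\kappa(D_n)\le k$. Apply Theorem~\ref{thm:ident} to each peak, with $\delta$ less than half the distance between any two peaks. For large $n$, a $k$-peaked rationalization has a peak in each of $k$ disjoint balls of radius $\delta$, and hence no others. If $k=1$, the peak satisfies (V1), because every global maximizer is a peak. \qed
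\end{proof}

To compare this with peak orientation, take $m=2$, an interior point $\y$, and $u(\x)=-(d_1^2+d_1d_2+d_2^2)$ with $(d_1,d_2)=\x-\y$. \citet{seror} notes that utilities with such cross terms can violate his sign condition. Indeed, for small $\varepsilon>0$ the point $\y+\varepsilon(3,-1)$ is chosen on the line through it with normal $(5,1)$, and its double cone misses $\y$. The same holds for all nearby lines. With dense budgets whose normals have nonzero coordinates, some closed cone $C^i$ therefore misses $\y$, while $P(D_n)$ shrinks to $\y$. By~\eqref{eq:oriented}, the peak-oriented test eventually rejects this respondent. The one-peak test always accepts her and recovers her ideal point in the limit.

\section{Conclusion}
On hyperplane budgets, a bound on the number of local maximizers can replace local nonsatiation in Afriat's theorem. It yields an exact finite test and a rationalizing utility built from one concave function per peak. The test takes polynomial time for one or two peaks. For each larger fixed number it is NP-complete in general, but polynomial when the number of questions is fixed or no indifference is revealed. With at least two questions and dense budgets, continuity and a single peak suffice to identify the ideal point.

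We leave open whether, for data revealing no indifference, the factor $n^k$ in Algorithm~\ref{alg:test} can be replaced by a function of $k$ times a fixed polynomial. It would also be useful to know whether the compact integer programs that \citet{hehu2} give for the Houtman--Maks index have an analogue for the peak number.

\begin{thebibliography}{99}

\bibitem[Afriat(1967)]{afriat}
Afriat SN (1967) The construction of utility functions from expenditure data. International Economic Review 8(1):67--77

\bibitem[Barber\`a et~al.(1993)]{bgs}
Barber\`a S, Gul F, Stacchetti E (1993) Generalized median voter schemes and committees. Journal of Economic Theory 61(2):262--289

\bibitem[Choi et~al.(2007)]{choi}
Choi S, Fisman R, Gale D, Kariv S (2007) Consistency and heterogeneity of individual behavior under uncertainty. American Economic Review 97(5):1921--1938

\bibitem[Crawford and Pendakur(2013)]{crawford}
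Crawford I, Pendakur K (2013) How many types are there? Economic Journal 123(567):77--95

\bibitem[Fostel et~al.(2004)]{fostel}
Fostel A, Scarf HE, Todd MJ (2004) Two new proofs of Afriat's theorem. Economic Theory 24(1):211--219

\bibitem[Garey and Johnson(1979)]{garey}
Garey MR, Johnson DS (1979) Computers and Intractability: A Guide to the Theory of NP-Completeness. Freeman, San Francisco

\bibitem[He and Hu(2026a)]{hehu}
He T, Hu R (2026a) A polynomial-time test for peak-oriented rationalizability. arXiv:2609.30042

\bibitem[He and Hu(2026b)]{hehu2}
He T, Hu R (2026b) Revisiting the Houtman--Maks index: Combinatorial Afriat inequalities and compact formulations. arXiv:2611.40754

\bibitem[Kalandrakis(2010)]{kalandrakis}
Kalandrakis T (2010) Rationalizable voting. Theoretical Economics 5:93--125

\bibitem[Nishimura et~al.(2017)]{nok}
Nishimura H, Ok EA, Quah JKH (2017) A comprehensive approach to revealed preference theory. American Economic Review 107(4):1239--1263

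\bibitem[Quah and Tang(2026)]{quahtang}
Quah JKH, Tang R (2026) Revealed convex preference. arXiv:2610.34771

\bibitem[Richter and Wong(2004)]{richterwong}
Richter MK, Wong KC (2004) Concave utility on finite sets. Journal of Economic Theory 115(2):341--357

\bibitem[Seror(2026)]{seror}
Seror A (2026) Concave rationalization with an ideal point: An Afriat theorem and an application to survey design. arXiv:2401.03876

\bibitem[Varian(1982)]{varian}
Varian HR (1982) The nonparametric approach to demand analysis. Econometrica 50(4):945--973

\end{thebibliography}

\end{document}
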